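# Contrastive Learning Recovers Confounded Features from a Generic Continuous Instrument that Acts Componentwise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (ICA) assumes that latent features are independent given an auxiliary variable. Its usual relaxation assumes that their interactions in the log-density do not depend on that variable. A hidden confounder typically destroys both properties, which limits the use of this theory in Instrumental Variable (IV) regression. We show that neither property is needed. In our model, each of $d$ latent features is an unknown smooth function of a continuous instrument and of its own disturbance, increasing in the latter. The disturbances have an arbitrary smooth positive joint density, and the treatment is a smooth embedding of the features and of nuisance noise. For every such density and almost every first stage, in the sense of polynomial perturbations, we prove that all population minimizers of a suitable InfoNCE loss recover the features up to permutation and componentwise maps. One scalar instrument suffices for any $d$. With at least $d$ instruments, the exceptional set of first stages does not depend on the confounding. With at least $d(2d+4)$, an explicit rank condition can replace genericity. For additive or scalar monotone outcome noise, the recovered features identify the causal effect without a completeness assumption.

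## 1 Introduction

When a treatment $X$ and an outcome $Y$ have hidden common causes, regressing one on the other does not give a causal effect. IV regression removes this bias with an instrument $A$ that moves the treatment and is unrelated to the confounders (Newey & Powell, 2003). If $X$ is an image or a clinical record, the instrument and the outcome usually relate to it through a few latent features $Z$, which have to be learned as well.

InfoIV (Anonymous, n.d.) learns these features by using the instrument as the auxiliary variable of nonlinear ICA (Hyvärinen et al., 2019; Khemakhem et al., 2020a). Confounded features are not independent given $A$, so InfoIV relies on Independently Modulated Component Analysis (IMCA; Khemakhem et al., 2020b) and interprets its base measure as confounding. However, a confounder that enters the structural equations almost never yields an IMCA density (Proposition 5.1). It thus remains open whether an instrument identifies latent features that are structurally confounded and respond to it in an unknown nonlinear way.

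The closest results restrict the mixing, the action of the instrument, or the dependence. Xu et al. (2026) allow arbitrary dependence, for linear mixing and domains that rescale the components. Saengkyongam et al. (2024) and Lin et al. (2025) allow nonlinear mixing and dependent disturbances, but need a linear first stage $Z=MA+V$ of full row rank, and recover $Z$ up to an affine map. Von Kügelgen et al. (2025) treat mean shifts of Gaussian latents. Componentwise monotone changes appear in Kong et al. (2022), for conditionally independent components. Results for general environments, such as Ng et al. (2025), use latent causal models with independent noise terms.

We study the nonparametric first stage of the control variable literature, $Z_i=h_i(A,V_i)$ with $h_i$ increasing in $V_i$ (Imbens & Newey, 2009). The disturbance $V$ may have any smooth positive density, the mixing is an unknown smooth embedding, and $A$ is continuous. Our main result, Theorem 4.1, shows that contrastive learning identifies each feature for every law of $V$ and almost every first stage, even if $A$ is scalar. Theorem 4.2 exchanges the roles: it covers every first stage with sufficient variability and almost every law of $V$. To our knowledge, these are the first componentwise identifiability results in which the mixing, the effect of the auxiliary variable and the confounding of the disturbances are all nonparametric.

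The classical proofs use the fact that mixed derivatives of a log-density ratio vanish, which is false here. Our *key idea* is to differentiate in the instrument instead. This gives a transport equation whose velocity field acts on each feature separately. The unknown dependence enters that equation only through lower-order terms. We show that these terms can conceal at most a $2d$-dimensional space of changes in the velocity of a wrongly mixed feature, whatever the dependence is.

Section 2 recalls control variables, and Section 3 states the model. Section 4 presents the method and its guarantees, Section 5 gives examples and limits, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Control Variable Regression

Suppose for now that $Z\in\mathbb R^d$ is observed and that

$$Z_i:=h_i(A,V_i),\qquad Y:=f_0(Z)+\varepsilon,\qquad A\perp\!\!\!\perp(V,\varepsilon).$$

Confounding is represented by dependence among $V_1,\dots,V_d$ and $\varepsilon$. We use the following known result in its componentwise form.

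**Theorem 2.1** (Imbens & Newey, 2009). *Let $V_i$ have a continuous distribution function $G_i$ that is strictly increasing on its support, and let $h_i(a,\cdot)$ be strictly increasing. Then $F_{Z_i|A}(Z_i|A)=G_i(V_i)$ for each $i$, and $Z$ is independent of $\varepsilon$ given these $d$ variables.*

**Additive outcomes.** It follows that $\mathbb E[Y|Z,V]=f_0(Z)+\mathbb E[\varepsilon|V]$, so $f_0$ can be sought by additive regression (Newey et al., 1999).

**Nonseparable outcomes.** If $Y=f_0(Z,\varepsilon)$ is monotone in a scalar $\varepsilon$, conditional quantiles take the place of conditional means (Chesher, 2003; Torgovitsky, 2015; D'Haultfœuille & Février, 2015; Holovchak et al., 2025).

Both approaches need the individual coordinates $Z_i$. Even a linear mixture of them need not have a first stage of the required form.

## 3 Data Generative Process

We observe $(A,X,Y)$ from the structural causal model

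$$\mathcal S:\quad\begin{cases}Z_i:=h_i(A,V_i),\quad i=1,\dots,d,\\ X:=g_0(Z,N),\\ Y:=f_0(Z)+\varepsilon,\end{cases}\tag{1}$$

where $d\ge2$ and $N$ is nuisance noise, which may be absent. Smooth means $C^\infty$, and $\mathcal Q=(0,1)^d$.

**Assumption 3.1.**

1. $A$ has a positive density on a bounded open set $\mathcal A\subset\mathbb R^m$, with $m\geq1$, and is independent of $(V,\varepsilon)$.
2. $V$ has density $e^c$ on $\mathcal Q$, with $c$ smooth.
3. Each $h_i$ is smooth, and $h_i(a,\cdot)$ is an increasing diffeomorphism of $(0,1)$.
4. Given $Z$, the noise $N$ is independent of $A$ and has a positive density on a fixed connected open set $\mathcal N$. The map $g_0$ is a smooth embedding of $\mathcal Q\times\mathcal N$, with image $\mathcal X$.

We impose no bounds near the boundary, so variables with full support on Euclidean spaces are covered after a change of coordinates. In distributional terms, the marginals of $Z$ may change freely with $A$ while the copula stays fixed.

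Let $u_i(a,\cdot)$ be the inverse of $h_i(a,\cdot)$. We call $u(a,z)=(u_i(a,z_i))_i$ the first stage. A prime denotes the derivative in a scalar latent argument, and a dot denotes the derivative in $a$ along a chosen direction. The log-density of $Z$ given $A=a$ is

$$\ell(a,z)=c(u(a,z))+\sum_i\log u_i'(a,z_i).\tag{2}$$

Define

$$\xi_i(a,z_i)=\dot u_i(a,z_i)/u_i'(a,z_i).$$

Then $-\xi(a,z)=\dot h(a,u(a,z))$ is the velocity with which the instrument moves a unit located at $z$. We call the first stage *spanning* if, for a dense set of $z$, the vectors $\xi(a,z)$ span $\mathbb R^d$ as $a$ and the direction vary. This is possible with $m=1$.

**Definition 3.2** (Latent Identifiability). An encoder $\phi:\mathcal X\to\mathbb R^d$ *identifies* $Z$ if there are a permutation $\pi$ and smooth functions $\psi_j$ with nowhere vanishing derivative such that

$$\phi_j(g_0(z,n))=\psi_j(z_{\pi(j)})\qquad\text{for all }j,z,n.$$

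### 3.1 Generic First Stages

Some first stages must be excluded. For example, if $Z=\mu(A)+V$ on $\mathbb R^d$, every invertible linear image of $Z$ has the same form. We measure such exceptions by polynomial perturbations, as Sauer et al. (1991) do for embeddings.

**Definition 3.3** (Perturbed First Stage). Given a first stage $u$ and a degree $D$, set

$$u_i^\theta=u_i+u_i(1-u_i)\,\theta_i(a,u_i),\tag{3}$$

where each $\theta_i(a,t)$ is a polynomial of degree at most $D$. Let $\Theta_D$ be the set of $\theta$ for which each $t+t(1-t)\theta_i(a,t)$ has positive $t$-derivative on $\overline{\mathcal A}\times[0,1]$.

The set $\Theta_D$ is an open neighbourhood of zero in a finite-dimensional space, and each $u^\theta$ is a valid first stage. "Almost every" refers to Lebesgue measure on $\Theta_D$. The baseline $u$ is arbitrary, and the learner knows neither $u$ nor $D$.

## 4 CopulaIV

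We keep the two phases of InfoIV and replace its bilinear critic by one modelled on (2):

$$S(x,a)=\hat\ell(a,\phi(x))+\gamma(a),\qquad \hat\ell(a,w)=\hat c(\hat u(a,w))+\sum_j\log\hat u_j'(a,w_j).\tag{4}$$

All the functions in (4) are learned, and all are smooth. The encoder $\phi$ maps $\mathcal X$ into a product of $d$ open intervals and need not be injective. The functions $\hat u_j(a,w_j)$ are real-valued with $\hat u_j'>0$. The function $\hat c$ is defined on an open set containing all values $\hat u(a,\phi(x))$, and need not be normalized.

With $M\ge1$ independent negatives $\tilde A_k\sim P_A$, we minimize the population InfoNCE loss (van den Oord et al., 2018)

$$\mathcal L(S)=\mathbb E\left[-\log\frac{e^{S(X,A)}}{e^{S(X,A)}+\sum_{k=1}^Me^{S(X,\tilde A_k)}}\right].\tag{5}$$

No decoder or encoder Jacobian is needed.

**Algorithm 1: CopulaIV (Sketch)**

*Phase 1 (Representation Learning)*

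1. Minimize (5) over the critics (4), and set $\hat Z=\phi(X)$.
2. Compute the control variables $\hat V_j=F_{\hat Z_j|A}(\hat Z_j|A)$.

*Phase 2a (Control Function)*

3. Regress $Y$ additively on $\hat Z$ and $\hat V$.

*Phase 2b (Nonseparable Outcome)*

4. Differentiate the quantiles of $Y$ given $(A,\hat V)$ in the instrument, and integrate the resulting slopes as in Section 4.3.

### 4.1 Recovering Confounded Features

The minimum of (5) is attained (Lemma A.1). We call $(u,c)$ *identifying* if the encoder of every minimizer identifies $Z$, for every $M$ and every choice of the remaining ingredients of Assumption 3.1.

**Theorem 4.1.** *Under Assumption 3.1, there is a degree $D_0(d,m)$ such that the following hold for every first stage $u$ and every $D\ge D_0$.*

*(a) Let $m\ge1$. For every $c$ and almost every $\theta\in\Theta_D$, the pair $(u^\theta,c)$ is identifying.*

*(b) Let $m\ge d$. For almost every $\theta\in\Theta_D$, the pair $(u^\theta,c)$ is identifying for all $c$ simultaneously.*

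*(c) Suppose that for every $z$ there is an $a$ at which the map*

$$a\mapsto\big(\partial_{z_i}^{\nu}u_i(a,z_i)\big)_{1\le i\le d,\ 0\le\nu\le2d+3}$$

*has a Jacobian of rank $d(2d+4)$. Then $(u,c)$ is identifying for all $c$.*

*Moreover, $u^\theta$ is spanning for almost every $\theta$, and $u$ is spanning in case (c).*

Only the true first stage is required to be generic. The competing critics range over the whole class (4). Any other model (1) with $d$ features that generates the same law on $\mathcal A\times\mathcal X$ supplies a minimizer, so the theorem also gives identifiability in the usual sense. In case (a) the null set may depend on $c$.

Structured first stages, such as location–scale models, could lie in the null set. The next result covers them by perturbing the confounding instead.

**Theorem 4.2.** *Under Assumption 3.1, suppose that for every $z$ the vectors*

$$\big(\xi_i(a,z_i),\ \xi_i'(a,z_i)\big)_{i=1}^d\tag{6}$$

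*span $\mathbb R^{2d}$ as $a$ and the direction vary. There is a degree $D_1(d)$ with the following property. For every $c$, every $D\geq D_1$ and almost every polynomial $\vartheta$ of degree at most $D$, the first stage $u$ together with the density proportional to $e^{c+\vartheta}$ is identifying.*

Condition (6) implies that $u$ is spanning. It is an analogue of the $2d$-dimensional variability condition of Hyvärinen et al. (2019).

*Remark 4.3.* Suppose units are sampled with a weight depending on $Z$, so that (2) gains smooth terms $b_0(z)-\Gamma(a)$. The proofs absorb these terms into $b$ and $\gamma$ in (8), and both theorems still recover $Z$. For constant $c$, the resulting densities are of IMCA form. The IMCA base measure can therefore be read as selection, while $c$ describes confounding.

### 4.2 CopulaIV-CF

Once $Z$ is identified, Theorem 2.1 shows that $\hat V_j$ equals $G_{\pi(j)}(V_{\pi(j)})$ or one minus this quantity. The argument of Newey et al. (1999) then applies.

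**Corollary 4.4.** *Under Assumption 3.1, let $\phi$ identify $Z$ and let the first stage be spanning. Assume $f_0\in C^1$, $\mathbb EY^2<\infty$ and $\mathbb E\varepsilon=0$. Let $\hat f\in C^1$ and a measurable $\hat l$ minimize $\mathbb E[(Y-\hat f(\hat Z)-\hat l(\hat V))^2]$, normalized by $\mathbb E\hat f(\hat Z)=\mathbb EY$. Then*

$$\hat f(\phi(g_0(z,n)))=f_0(z)\qquad\text{for all }z,n.$$

*Proof.* The conditional mean $f_0(Z)+\mathbb E[\varepsilon|V]$ belongs to the regression class, so every minimizer equals it almost surely. Write $\hat Z=\psi(Z)$ and $\delta=\hat f\circ\psi-f_0$. Then $\delta(h(a,v))$ agrees almost everywhere with a function of $v$. By Fubini's theorem and continuity, it does not depend on $a$. Differentiating gives $\nabla\delta(z)\cdot\xi(a,z)=0$ for all $a$, $z$ and all directions. Hence $\nabla\delta$ vanishes on a dense set, and so everywhere. The normalization makes the constant zero. ∎

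Together with Theorem 4.1(a), this shows that one generic scalar instrument identifies a nonparametric effect of $d$ confounded treatments, none of which is observed directly.

### 4.3 CopulaIV for Nonseparable Outcomes

The same representation gives the response curve of each unit, through the quantile derivatives used by Chesher (2003).

**Corollary 4.5.** *Under Assumption 3.1, let $\phi$ identify $Z$ and let the first stage be spanning. Replace the outcome equation by $Y:=f_0(Z,\varepsilon)$, where $f_0$ is smooth and each $f_0(z,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Let the distribution function $G(e|v)$ of $\varepsilon$ given $V=v$ be jointly continuous and strictly increasing in $e$. Then the law of $(A,X,Y)$ determines the outcome that a unit observed at $(x,y)$ would have had under any treatment $\bar x\in\mathcal X$.*

*Proof.* The model is preserved by componentwise changes of coordinates, so we may treat $Z$, $V$ and $h$ as known. The continuous version of the conditional quantile of $Y$ is

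$$Q(\tau|a,v)=f_0\big(h(a,v),G^{-1}(\tau|v)\big).$$

Let $H(z,y)=\nabla_zf_0(z,e)$, where $e$ solves $f_0(z,e)=y$. Given $(z,y)$ and any $a$, put $v=u(a,z)$ and choose $\tau$ with $Q(\tau|a,v)=y$. Then

$$\dot Q(\tau|a,v)=-H(z,y)\cdot\xi(a,z).$$

Varying $a$ and the direction determines $H$ for a dense set of $z$, hence everywhere. Along the segment $z_t=z+t(\bar z-z)$, the unit's outcome solves $dy_t/dt=H(z_t,y_t)\cdot(\bar z-z)$ with $y_0=y$. The solution is unique because $H$ is smooth. ∎

## 5 Examples

### 5.1 Correlated Confounding

An IMCA log-density has the form $b_0(z)+\sum_iq_i(a,z_i)-\Gamma(a)$. Its mixed derivatives in $z$ do not depend on $a$. In our model,

$$\partial_i\partial_j\ell=(\partial_i\partial_jc)(u)\,u_i'u_j'\qquad(i\ne j).\tag{7}$$

**Proposition 5.1.** *If the components of $V$ are not independent and $D\ge D_0$, then for almost every $\theta\in\Theta_D$ the law of $Z$ given $A$ is not of IMCA form.*

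For a concrete case, take $Z_i=\mu_i(A)+\sigma_i(A)V_i$ with $V\sim\mathcal N(0,\Sigma)$, the design used in the InfoIV simulations. Then (7) equals $-(\Sigma^{-1})_{ij}/(\sigma_i(a)\sigma_j(a))$. This depends on $a$ whenever $(\Sigma^{-1})_{ij}\neq0$ and $\sigma_i\sigma_j$ is not constant.

### 5.2 Explicit First Stages

For a location–scale model with a scalar instrument, condition (6) says that the $2d$ functions $\dot\sigma_i/\sigma_i$ and $\dot\mu_i-\mu_i\dot\sigma_i/\sigma_i$ are linearly independent. For

$$Z_i=e^{A^i}(A+V_i),\qquad A\in(0,1),$$

these functions are $ia^{i-1}$ and $e^{a^i}$. Theorem 4.2 therefore applies for every $d$.

The rank condition in Theorem 4.1(c) holds for

$$u_i(a,t)=t+t(1-t)\sum_{\nu=0}^{2d+3}a_{i\nu}t^\nu,$$

with $a$ in a small ball around zero. This first stage is identifying under every smooth positive density of $V$.

### 5.3 Discrete Instruments

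The loss (5) cannot identify $Z$ from an instrument with finitely many values $a^1,\dots,a^K$. Take any diffeomorphism $\psi$ of $\mathcal Q$, and set $\phi(g_0(z,n))=\psi(z)$, $\gamma=0$ and $\hat u_j(a^k,w_j)=w_j+2k$. On the resulting disjoint cubes, define

$$\hat c(w+2k\mathbf 1)=\ell(a^k,\psi^{-1}(w)).$$

Then $S(g_0(z,n),a^k)=\ell(a^k,z)$, so this critic is optimal.

## 6 Discussion and Conclusion

For smooth models with a continuous auxiliary variable, we have shown that independence of the sources can generically be dropped from nonlinear ICA. It is enough that the auxiliary variable acts on each source separately and preserves ranks. Control variable methods already make this assumption, so the same structural model supports both the representation step and the causal step.

The results concern population minimizers, and we give no rates or experiments. Nuisance noise is allowed, but $Z$ must remain a function of $X$. We do not know whether Theorem 4.1(b) extends to $m<d$, or whether a criterion other than (5) identifies generic models (1) from finitely many instrument values.

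## References

Anonymous. Contrastive learning recovers causal features for instrumental variable regression. Manuscript under review, n.d.

A. Chesher. Identification in nonseparable models. *Econometrica*, 71, 2003.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 2015.

M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

A. Holovchak, S. Saengkyongam, N. Meinshausen, and X. Shen. Distributional instrumental variable method. arXiv:2502.07641, 2025.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

G. Imbens and W. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77, 2009.

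I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020a.

I. Khemakhem, R. Monti, D. Kingma, and A. Hyvärinen. ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*, 2020b.

L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

S. Lin, H. Lan, and V. Syrgkanis. Learning treatment representations for downstream instrumental variable regression. arXiv:2506.02200, 2025.

W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 2003.

W. Newey, J. Powell, and F. Vella. Nonparametric estimation of triangular simultaneous equations models. *Econometrica*, 67, 1999.

I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal representation learning from general environments under nonparametric mixing. *AISTATS*, 2025.

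S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, and J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.

T. Sauer, J. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

J. von Kügelgen, J. Ketterer, M. Vollenweider, M. Scholkemper, X. Shen, N. Meinshausen, and J. Peters. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. *ICML*, 2026. arXiv:2610.28330.

S. Yi, Y. Lu, C. Squires, and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

## Appendix A: Theory

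The *$r$-jet* of a function at a point is the list of its Taylor coefficients there up to order $r$. A matrix is *monomial* if it has exactly one nonzero entry in each row and column. We call $z$ *regular* if the differences $\nabla_z\ell(a,z)-\nabla_z\ell(\bar a,z)$, for $a,\bar a\in\mathcal A$, span $\mathbb R^d$.

### A.1 From the Loss to a Transport Equation

The reduction to log-density ratios in the first lemma is standard (Hyvärinen et al., 2019; see Yi et al., 2026, for a general account).

**Lemma A.1.** *The minimum of (5) is attained. If the regular points are dense, then every minimizer satisfies $\phi(g_0(z,n))=\psi(z)$ and*

$$\hat\ell(a,\psi(z))+\gamma(a)=\ell(a,z)+b(z)\tag{8}$$

*for some smooth $\psi$ and $b$. The matrix $D\psi(z)$ is invertible at every regular $z$.*

*Proof.* Place the positive instrument value at a uniformly random position among the $M+1$ candidates. Since $N\perp\!\!\!\perp A\mid Z$, the posterior probability of position $k$ is proportional to $e^{\ell(a^k,z)}$. The loss is the cross-entropy between this posterior and the softmax of $S$. It reaches its lower bound exactly when the two agree almost surely. The critic $S(g_0(z,n),a)=\ell(a,z)$ belongs to (4) and reaches the bound.

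Put $\Phi=\phi\circ g_0$. By full support and continuity, every minimizer satisfies

$$\hat\ell(a,\Phi(z,n))+\gamma(a)=\ell(a,z)+b(z,n)$$

everywhere, with $b$ smooth.

At a regular $z$, choose $d$ pairs $(a^k,\bar a^k)$ such that $F=(\ell(a^k,\cdot)-\ell(\bar a^k,\cdot))_k$ has invertible Jacobian at $z$. Taking the same differences above gives $F=\hat F\circ\Phi$ near $(z,n)$, for a smooth map $\hat F$ with $d$ inputs and $d$ outputs. Thus

$$D\hat F\,D_z\Phi=DF,\qquad D\hat F\,D_n\Phi=0.$$

The first identity makes $D\hat F$ and $D_z\Phi$ invertible, and the second then gives $D_n\Phi=0$. By density, $D_n\Phi=0$ everywhere. As $\mathcal N$ is connected, neither $\Phi$ nor $b$ depends on $n$. ∎

Differentiating (2) gives

$$\dot\ell=\sum_i\Big(\partial_ic\;\dot u_i+\frac{\dot u_i'}{u_i'}\Big),\qquad \partial_i\ell=\partial_ic\;u_i'+\frac{u_i''}{u_i'}.$$

Since $\xi_i=\dot u_i/u_i'$, these combine to the continuity equation

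$$\dot\ell=\sum_i\big(\xi_i'+\xi_i\,\partial_i\ell\big).\tag{9}$$

The same calculation applies to $\hat\ell$, with $\eta_j=\dot{\hat u}_j/\hat u_j'$. Differentiate (8) in $a$, and suppress the argument $a$. Wherever $D\psi$ is invertible, we obtain

$$\sum_i\big(\xi_i'(z_i)+\xi_i(z_i)\,\partial_i\ell\big)=\sum_j\big(\eta_j'(\psi_j)+\eta_j(\psi_j)\,\beta_j\big)+\kappa,\tag{10}$$

where $\kappa=\dot\gamma(a)$ and $\beta=\nabla_w\hat\ell(a,\psi)$. Differentiating (8) in $z$ shows that

$$\beta=(D\psi)^{-\top}\nabla_z(\ell+b).\tag{11}$$

The learned function $\hat c$ has now been eliminated. The unknowns $\psi$ and $b$ are shared by all values of $a$.

### A.2 Dependence Can Conceal at Most $2d$ Directions

Let $\Pi_r=\operatorname{span}\{t^3,\dots,t^{r+1}\}$, which has dimension $r-1$. The comparison of powers of linear forms below is familiar from linear ICA (Comon, 1994).

**Lemma A.2.** *Let $\psi$ be smooth near $0\in\mathbb R^d$, with $\psi(0)=0$ and with $D\psi(0)$ invertible but not monomial. There is an index $i$ with the following property. For any $r\geq2$ and any smooth $\alpha,\beta_1,\dots,\beta_d$, consider the $P\in\Pi_r$ for which*

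$$P'(z_i)+P(z_i)\alpha(z)=\sum_j\big(\eta_j'(\psi_j)+\eta_j(\psi_j)\beta_j(z)\big)+\kappa+O(|z|^{r+1})\tag{12}$$

*holds for some smooth univariate $\eta_j$ and some constant $\kappa$. These $P$ form a space of dimension at most $2d$.*

*Proof.* The linear parts $L_1,\dots,L_d$ of $\psi_1,\dots,\psi_d$ are a basis of linear forms. Since $D\psi(0)$ is not monomial, some coordinate $z_i=\sum_j\lambda_jL_j$ has two nonzero coefficients. Relabel so that these are $\lambda_1$ and $\lambda_2$.

The triples $(P,\eta,\kappa)$ solving (12) form a vector space. Map it linearly to $\mathbb R^{2d}$ by $(\eta_j(0),\eta_j'(0))_j$. It suffices to show that $P=0$ on the kernel of this map.

Suppose a triple in the kernel has $P\ne0$. Evaluating (12) at zero gives $\kappa=0$. Let $\nu$ be the lowest degree in which one of $P',\eta_1',\dots,\eta_d'$ has a nonzero Taylor coefficient. Then $1\le\nu\le r$. Call the coefficients of this degree $p,p_1,\dots,p_d$.

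The functions $P$ and $\eta_j$ are $O(|t|^{\nu+1})$. The terms containing $\alpha$ and $\beta$ therefore contribute nothing in degree $\nu$, and (12) gives

$$p\Big(\sum_j\lambda_jL_j\Big)^\nu=\sum_jp_jL_j^\nu.$$

If $\nu=1$, then $p=0$ because $P\in\Pi_r$. If $\nu\ge2$, the coefficient of $L_1^{\nu-1}L_2$ gives $\nu p\lambda_1^{\nu-1}\lambda_2=0$, so again $p=0$. The powers $L_j^\nu$ are linearly independent, so every $p_j$ is zero as well. This contradicts the choice of $\nu$. ∎

We apply the lemma at other points by translating $z$ and $\psi$.

### A.3 Defective Points

Fix $r=2d+m+2$. For a pair $(a,z)$, let $J$ collect the $(r+2)$-jets of the $u_i$ at $(a,z_i)$, and let $C$ be the $(r+1)$-jet of $c$ at $u(a,z)$. By (2), the $(r+1)$-jet of $\ell$ at $(a,z)$ is a smooth function of $(J,C)$.

Let $\omega$ consist of $(r+1)$-jets of a map $\psi$ and a function $b$ at $z$, with $D\psi(z)$ invertible. With $\beta$ given by (11), the $r$-jet in $z$ of (10) is a finite linear system

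$$s=B\,(\eta,\kappa).\tag{13}$$

Here $s$ is the $r$-jet in $z$ of $\dot\ell$, and $\eta$ stands for the $(r+1)$-jets of the $\eta_j$. Both $s$ and $B$ are smooth functions of $(J,C,\omega)$.

Call $z$ *defective* for $(u,c)$ in either of the following cases.

- **Type I.** The point $z$ is not regular. Its *witness* $\omega$ is a unit vector such that $\omega\cdot\nabla_z\ell(a,z)$ does not depend on $a$.
- **Type II.** There are jets $\omega$ as above, with $D\psi(z)$ not monomial, such that (13) is solvable for every $a$ and every direction. These jets are its *witness*.

**Lemma A.3.** *If the defective points have no accumulation point in $\mathcal Q$, then $(u,c)$ is identifying.*

*Proof.* The remaining points form a dense open set $U$, which is connected because $d\ge2$. Lemma A.1 applies. For any minimizer, (10) holds on $U$, so $D\psi$ is monomial there by the definition of type II. Its pattern of nonzero entries is locally constant, hence given by one permutation $\pi$ throughout $U$.

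By continuity, the other entries vanish on all of $\mathcal Q$. Thus $\psi_j$ depends only on $z_{\pi(j)}$. A zero of $\psi_j'$ would make $D\psi$ singular on a whole coordinate slice of $\mathcal Q$. This is impossible, since every such slice meets $U$. ∎

The next lemma shows that a defective point imposes $m+1$ independent equations at every instrument value.

**Lemma A.4.** *There is a finite family $\mathcal E$ of smooth maps $E(J,C,\omega)\in\mathbb R^{m+1}$, depending only on $d$ and $m$, with the following property. If $z$ is defective with witness $\omega$, then for every $a^0\in\mathcal A$ some $E\in\mathcal E$ satisfies, at the jets belonging to $(a^0,z)$:*

1. *$E=0$;*
2. *the derivative of $E$ in $J$ is surjective, even when restricted to variations that fix the value $u(a^0,z)$.*

*Proof.* We differentiate along the first coordinate $a_1$ of the instrument.

*Type I.* Take

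$$E=\big(\omega\cdot\nabla_z\partial_{a_1}^\nu\ell\big)_{\nu=1}^{m+1},$$

which vanishes. Choose $i$ with $\omega_i\neq0$. For $1\le\nu\le m+1$, consider the variation $\delta u_i(a,t)=(a_1-a_1^0)^\nu(t-z_i)^2$. By (2), it changes $\ell$ to first order by $\partial_ic\,\delta u_i+\delta u_i'/u_i'$. It therefore changes component $\nu$ of $E$ by $2\,\nu!\,\omega_i/u_i'\ne0$ and leaves the earlier components unchanged. These variations give an invertible triangular matrix.

*Type II.* Let $B$ have rank $\rho$ at the given jets, and fix a nonzero $\rho\times\rho$ minor. For each row outside this minor, border the minor with that row and with the column $s$. The resulting determinants are linear forms in $s$ whose common kernel is the range of $B$. They all vanish, because (13) is solvable.

Let $i$ be the index from Lemma A.2. For $P\in\Pi_r$, consider the variation

$$\delta u_i(a,t)=(a_1-a_1^0)\,P(t-z_i)\,u_i'(a^0,t).$$

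It fixes $u(a^0,\cdot)$, and hence $B$. It changes $\xi_i(a^0,t)$ by $P(t-z_i)$. By (9), it changes $s$ by the $r$-jet of $P'+P\,\partial_i\ell$.

By Lemma A.2, the $P$ for which this change lies in the range of $B$ form a space of dimension at most $2d$. At least $r-1-2d=m+1$ of the bordered determinants thus restrict to independent linear forms on $\Pi_r$. Let $E$ consist of $m+1$ of them. There are only finitely many choices of minors and rows. ∎

### A.4 Proof of Theorem 4.1

We use two standard tools from transversality theory (Golubitsky & Guillemin, 1973), in the following elementary forms.

**Counting.** Let $W$ be a second countable manifold, $\Theta$ an open subset of a Euclidean space, and $F:W\times\Theta\to\mathbb R^k$ smooth, with $k>\dim W$. Then the set of $\theta$ for which some $w$ has $F(w,\theta)=0$ and $D_\theta F(w,\theta)$ surjective is null. Indeed, such pairs $(w,\theta)$ form a submanifold of dimension $\dim W+\dim\Theta-k<\dim\Theta$, and its projection to $\Theta$ is null.

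**Interpolation.** Polynomials of degree at most $L(R+1)$ realize arbitrary $R$-jets at $L$ distinct points $x^1,\dots,x^L$. To see this, take a linear form $\lambda$ separating the points, and multiply $\prod_{l\ne k}(\lambda-\lambda(x^l))^{R+1}$ by polynomials of degree at most $R$.

In (3), the map $(a,z_i)\mapsto(a,u_i)$ is a diffeomorphism and $u_i(1-u_i)\ne0$. Hence, if $D\ge L(r+3)$, variations of $\theta$ realize arbitrary independent variations of $J$ at any $L$ pairs $(a,z)$ with distinct values of $a$.

Let $q$ bound the dimension of the space of pairs $(z,\omega)$ for both types of witness, and let $q_c$ be the number of entries of $C$. Set

$$K=q+q_c+1,\qquad D_0=K^2(r+3).$$

Note that $K>d$.

**Part (a).** Fix $c$ and distinct $a^1,\dots,a^K$. Suppose $(u^\theta,c)$ has a defective point $z$ with witness $\omega$. Lemma A.4 supplies maps $E_1,\dots,E_K$ that vanish at the pairs $(a^k,z)$. Together they are $(m+1)K$ smooth equations in $(z,\omega,\theta)$.

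By interpolation, we can carry out the variations of Lemma A.4 at one pair while fixing the jets at all the others. These variations fix $u^\theta(a^k,z)$, and hence $C$. The derivative of the system in $\theta$ is therefore surjective. Since $(m+1)K>q$, counting places $\theta$ in a null set.

There are finitely many choices of $E_1,\dots,E_K$. So for almost every $\theta$ there is no defective point, and Lemma A.3 applies.

**Part (b).** Here the jets of $c$ must be counted as unknowns. We arrange for each of them to be shared by many equations.

*Step 1. For almost every $\theta$, every $z$ has an $a$ with $\operatorname{rank}D_au^\theta(a,z)=d$.* Fix distinct $a^1,\dots,a^{d+1}$. If the claim fails at $z$, there are unit vectors $\lambda^k$ with

$$(\lambda^k)^\top D_au^\theta(a^k,z)=0,\qquad k=1,\dots,d+1.$$

These are $m(d+1)\ge d^2+d$ equations, and their derivative in $\theta$ is surjective by interpolation. The unknowns $(z,\lambda^1,\dots,\lambda^{d+1})$ have dimension $d^2+d-1$. Counting proves the claim.

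*Step 2. A grid of instrument values.* Take $\theta$ as in Step 1. Suppose that, for some $c$, the defective points accumulate at $z^0\in\mathcal Q$. The implicit function theorem gives a neighbourhood $U$ of $z^0$, a nonempty open set $O\subset\mathcal Q$, and a map $\sigma:O\times U\to\mathcal A$ with

$$u^\theta(\sigma(v,z),z)=v.$$

This identity makes $\sigma$ injective in $v$ for fixed $z$. It also makes $\sigma$ injective in $z$ for fixed $v$, since each $u^\theta(a,\cdot)$ is injective.

Choose distinct defective points $z^1,\dots,z^K\in U$ with witnesses $\omega^k$. Then choose $v^1,\dots,v^K\in O$ one at a time so that the $K^2$ values $a^{kl}=\sigma(v^l,z^k)$ are distinct. Each choice has to avoid only finitely many points.

*Step 3. Counting.* The jet of $c$ belonging to $(a^{kl},z^k)$ is its jet $C^l$ at $v^l$, which does not depend on $k$. Lemma A.4 gives

$$E_{kl}\big(J^\theta(a^{kl},z^k),\,C^l,\,\omega^k\big)=0,\qquad 1\le k,l\le K,\tag{14}$$

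where $J^\theta$ denotes the jets of $u^\theta$. Regard all $a^{kl}$, $(z^k,\omega^k)$ and $C^l$ as free unknowns. Their total dimension is at most

$$mK^2+K(q+q_c)<(m+1)K^2.$$

The right side is the number of equations in (14). Their derivative in $\theta$ is surjective by Lemma A.4 and interpolation. Counting places $\theta$ in one of finitely many null sets, and none of these depends on $c$. Outside them, Lemma A.3 applies for every $c$.

**Part (c).** Fix $z$, and take $a$ as in the rank condition. By choosing the direction, we can prescribe the $(2d+3)$-jets of all the $\dot u_i(a,\cdot)$ at the points $z_i$. Since $u_i'>0$, we can equally prescribe those of the $\xi_i(a,\cdot)$.

Prescribe the jet of $(t-z_i)^2$ for $\xi_i$ and zero for the others. By (9), $\nabla_z\dot\ell(a,z)$ is then twice the $i$-th coordinate vector. As $i$ is arbitrary, $z$ is regular.

Suppose $z$ is of type II, and let $i$ be the index from Lemma A.2. For any $P\in\Pi_{2d+2}$, prescribe the jet of $P(t-z_i)$ for $\xi_i$ and zero for the others. Truncating (13) gives (12), with $2d+2$ in place of $r$ and with $\alpha=\partial_i\ell$. Neither $\alpha$ nor $\beta$ depends on the direction. Since $\dim\Pi_{2d+2}=2d+1$, this contradicts Lemma A.2. There is therefore no defective point, and Lemma A.3 applies.

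**Spanning.** In case (c), the value $\xi(a,z)$ can be prescribed, so $u$ is spanning. For the perturbed first stages, fix distinct $a^1,\dots,a^d$, a direction and a rational $z$. Then $\det(\xi(a^1,z),\dots,\xi(a^d,z))$ is a rational function of $\theta$. By interpolation it is not identically zero, so its zero set is null. Take the union over rational $z$. ∎

### A.5 Proof of Theorem 4.2

The first stage is now fixed and $\vartheta$ varies. The normalizing constant plays no role, since only derivatives of $\ell$ occur. Let $q_1$ be the dimension of the space of points $z$ together with 5-jets of $\psi$ and $b$. Set $K=q_1+1$, which is at least $2d+1$, and $D_1=6K$. It suffices to use the $m$ coordinate directions of $a$.

*Step 1. For almost every $\vartheta$, all points are regular.* By (6), $u(\cdot,z)$ has a nonzero derivative somewhere. We can thus find rational $a^1,\dots,a^{2d+1}$ at which its values $v^k$ are distinct. If $z$ is not regular, there are a unit vector $\omega$ and a constant $\kappa$ with

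$$\omega\cdot\nabla_z\ell(a^k,z)=\kappa,\qquad k=1,\dots,2d+1.$$

A variation $\delta\vartheta$ changes the $k$-th left side by $(D_zu(a^k,z)\,\omega)\cdot\nabla\delta\vartheta(v^k)$. By interpolation, these changes are arbitrary. The unknowns $(z,\omega,\kappa)$ have dimension $2d$. Counting and a union over rational tuples prove the claim.

By Lemma A.1, every minimizer then has $D\psi$ invertible everywhere and satisfies (10). Define

$$\zeta=\xi-(D\psi)^{-1}(\eta\circ\psi).$$

*Step 2. For almost every $\vartheta$ and every minimizer, $\xi(a,z)\ne0$ implies $\zeta(a,z)=0$.* Suppose both are nonzero. Near $a$ there are rational $a^1,\dots,a^K$ with $\zeta(a^k,z)\ne0$ and with distinct $v^k=u(a^k,z)$.

The 4-jets in $z$ of (10) at these values are $K\binom{d+4}{4}$ equations. The unknowns are $z$ and the 5-jets of $\psi$ and $b$, together with $\kappa$ and the 5-jets of the $\eta_j$ for each $k$. Their dimension is $q_1+K(6d+1)$. This is smaller than the number of equations, because $\binom{d+4}{4}\ge6d+2$ for $d\geq2$.

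By (11), the difference between the two sides of (10) is $\zeta\cdot\nabla_z\ell$ plus terms that do not involve $\vartheta$ when the unknowns are held fixed. A variation $\delta\vartheta$ therefore changes the $k$-th block by the 4-jet of

$$\zeta(a^k,\cdot)\cdot\nabla\big(\delta\vartheta\circ u(a^k,\cdot)\big).$$

A nonvanishing vector field is a coordinate derivative in suitable local coordinates, so it maps 5-jets onto 4-jets. Each $u(a^k,\cdot)$ is a diffeomorphism, and interpolation prescribes the 5-jets of $\delta\vartheta$ at the $v^k$ independently. The derivative in $\vartheta$ is thus surjective. Counting and a countable union prove the claim.

*Step 3. $D\psi$ is monomial.* Fix $z$. If the vector (6) is nonzero, then $\xi(a,\cdot)$ is nonzero on a dense subset of a neighbourhood of $z$. By Step 2 and continuity, $D\psi\,\xi=\eta\circ\psi$ near $z$.

Let $e_i$ be the $i$-th coordinate vector. By (6), a finite linear combination of these identities gives componentwise fields $\xi^*$ and $\eta^*$ with

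$$D\psi\,\xi^*=\eta^*\circ\psi,\qquad \xi^*(z)=0,\qquad D\xi^*(z)=e_ie_i^\top.$$

Differentiating at $z$ shows that $D\psi\,e_ie_i^\top(D\psi)^{-1}=D\eta^*$ is diagonal. This matrix has rank one and its range is spanned by $D\psi\,e_i$, so $D\psi\,e_i$ is a multiple of a coordinate vector. As $i$ and $z$ are arbitrary, $D\psi$ is monomial everywhere. The proof of Lemma A.3 now shows that $\phi$ identifies $Z$. ∎

### A.6 Proof of Proposition 5.1

Since $V$ has dependent components, $c$ is not additive, so some $\partial_i\partial_jc$ with $i\ne j$ is nonzero on an open set. Fix $a^1\ne a^2$. For every $\theta$, there is a rational $z$ such that $u^\theta(a^1,z)$ lies in this set.

The IMCA form requires (7) to take equal values at $(a^1,z)$ and $(a^2,z)$. By interpolation, we can vary $(u_i^\theta)'(a^1,z_i)$ while fixing every other quantity in this equation. Its derivative in $\theta$ is therefore nonzero. Counting with no unknowns, followed by a union over rational $z$, proves the claim. ∎
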